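\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\ba}{\bm{a}}
\newcommand{\alg}{\textsf{Cascade}}

\title{Minimax-Optimal Learning of Nash Equilibria\\ in General-Sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples from a generative model are needed to learn a Nash equilibrium of a general-sum Markov game. Consider a game with $S$ states, discount factor $\gamma$ and $m$ players, where player $i$ has $A_i$ actions. We give a model-based algorithm that finds a stationary $\varepsilon$-Nash equilibrium from
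$$\widetilde O\bigg(\frac{S\prod_{i=1}^m A_i}{(1-\gamma)^3\varepsilon^2}\bigg)$$
samples, for every $\varepsilon\le 1/(1-\gamma)$. It makes polynomially many calls to an arbitrary equilibrium solver. Solving the empirical game, by contrast, can require order $S^2$ samples. For every fixed $m$ and all $A_1,\dots,A_m$, we prove a lower bound that matches up to logarithmic factors. The rate in the finite-horizon model is $H^4S\prod_iA_i/\varepsilon^2$. Thus learning a general-sum Nash equilibrium costs as many samples as solving a Markov decision process on the joint action space, and no more.

The proofs have two further consequences. Adaptively chosen statistical queries can be answered to population accuracy $\alpha$ from $\alpha^{-2}$ samples, up to logarithms of the domain size and the number of queries; the previous rate was $\alpha^{-3}$. Also, the randomized query complexity of constant-accuracy Nash equilibrium in $A\times A$ games is $\Theta(A^2)$.
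\end{abstract}

\noindent\textbf{Keywords:} general-sum Markov games, Nash equilibrium, sample complexity, curse of multiple agents, adaptive data analysis

\tableofcontents

\section{Introduction}

Markov games \cite{shapley} model several agents who act in a common environment, each with a reward of its own. Every finite discounted Markov game has a Nash equilibrium (NE) in stationary policies \cite{fink}. Learning one from sampled transitions is among the oldest problems of multi-agent reinforcement learning \cite{huwellman}.

Sharp sample complexity bounds are known for several neighboring problems. A discounted Markov decision process (MDP) takes $\widetilde\Theta(SA/((1-\gamma)^3\varepsilon^2))$ samples from a generative model \cite{azar,agarwal,li2020}. This is linear in $S$, although the kernel has $S^2A$ entries. For finite-horizon games, Li, Chi, Wei and Chen \cite{li2022} showed that $\widetilde\Theta(H^4S\sum_iA_i/\varepsilon^2)$ is the minimax rate for an NE of a two-player zero-sum game. They obtained the same rate for a coarse correlated equilibrium of a general-sum game with a fixed number of players. Neither result covers Nash equilibria of general-sum games.

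\paragraph{Example: two-player general-sum discounted games.}
The available bounds are far apart even for two players.
\begin{itemize}
\item \emph{Learning the whole kernel.} Estimating every transition distribution in total variation yields an $\varepsilon$-NE from $\widetilde O(S^2A_1A_2/((1-\gamma)^4\varepsilon^2))$ samples.
\item \emph{Solving the empirical game.} For MDPs and zero-sum games, leave-one-out arguments remove a factor $S$ \cite{agarwal,li2020,zhang,cuiyang}. They use the uniqueness and stability of the optimal value. General-sum equilibrium values have neither property, and they can overfit the samples (Section~\ref{sec:results}).
\item \emph{Lower bounds.} Embedding an MDP gives only $S(A_1+A_2)/((1-\gamma)^3\varepsilon^2)$. G\"o\"os and Rubinstein \cite{goos} proved that $(A_1A_2)^{1-o(1)}$ queries are needed in one-shot games at constant accuracy, when $A_1$ and $A_2$ are polynomially related.
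\end{itemize}

\paragraph{Key issues and main contributions.}
This leaves two questions.
\begin{center}
\emph{\textbf{Question:} can a stationary general-sum NE be learned with the same\\ dependence on the states, the horizon and the accuracy as an MDP?}\\[1ex]
\emph{\textbf{Question:} can adaptive sampling save anything on the joint action space?}
\end{center}
The answers are yes and no, respectively. For every fixed number $m\ge2$ of players, the minimax sample complexity is
\begin{equation}\label{eq:rates}
\begin{cases}
\widetilde\Theta\Big(\dfrac{S\prod_iA_i}{(1-\gamma)^3\varepsilon^2}\Big)&\text{(discounted games, stationary NE)},\\[2ex]
\widetilde\Theta\Big(\dfrac{H^4S\prod_iA_i}{\varepsilon^2}\Big)&\text{(non-stationary finite-horizon games, Markov NE)}.
\end{cases}
\end{equation}
There are two main ideas.
\begin{itemize}
\item The algorithm solves a model of the game, tests the model on the resulting values, and revises it if a test fails. Revisions overfit the data used for testing. We let this happen, and use a second batch to learn the overfit of the first, a third batch to learn that of the second, and so on. The number of revisions falls geometrically along this cascade. The last batch triggers none, so it acts as a fresh sample throughout.
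\item The lower bound hides a long path of joint actions in a common-payoff game. A feedback mechanism of constant size forces every approximate equilibrium to an end of a path. Its cost is only a constant factor in the number of joint actions.
\end{itemize}

\paragraph{Other related works.}
Subramanian, Sinha and Mahajan \cite{subramanian} state bounds linear in $S$ for the plug-in approach in general-sum games. We do not rely on them: the example in Section~\ref{sec:results} shows that no such bound can hold for every equilibrium of the empirical game. Liu et al.\ \cite{liu} learn a finite-horizon NE online from $\widetilde O(H^4S^2\prod_iA_i/\varepsilon^2)$ episodes. Zhang et al.\ \cite{zhang} prove a lower bound proportional to $A_1A_2$ when rewards are revealed only after sampling; in our hard instances the rewards are known.

Lower bounds of the form $2^{\Omega(m)}$ appear in \cite{babichenko,rubinstein,song}. For $A\times A$ games at constant accuracy, $\Omega(A^2)$ queries were known to be necessary for deterministic algorithms \cite{fearnley}, and $A^{2-o(1)}$ for randomized ones \cite{goos}. Our lower bound uses several established ideas: hiding a path in a fixed point problem \cite{hpv}, imitation games \cite{mclennan}, routing through random midpoints \cite{clos,valiant}, and comparing instances with one solution to instances with three \cite{huynh,goos}.

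Revising a public model only when it errs is the idea behind private multiplicative weights \cite{hardt}. Bounding overfitting by the length of a transcript is due to \cite{dwork,blum}. Our objective is a variant of the density ratio objective of \cite{nguyen}, and products of estimated ratios appear in \cite{rhodes}. To our knowledge, the cascade and the geometric decay of its revisions are new.

\paragraph{Paper organization and notation.}
Section~\ref{sec:background} defines the models. Section~\ref{sec:alg} gives the algorithm and the main results. Section~\ref{sec:adaptive} states a general theorem on adaptive queries, and Section~\ref{sec:proofs} proves the main results. The appendices prove that theorem and construct the hard games.

Scalar functions act entrywise on vectors, and $\circ$ is the entrywise product. For a measure $P$ and a function $\phi$ on a finite set, $P\phi=\sum_sP(s)\phi(s)$. Logarithms are natural unless a base is shown.

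\section{Background and models}\label{sec:background}

\paragraph{Markov games.}
There are $m$ players and a state space $\cS$ of size $S$. Player $i$ has $A_i$ actions. When the joint action $\ba$ is played in state $s$, player $i$ receives a deterministic reward $r_i(s,\ba)\in[0,1]$, and the next state is drawn from $P_{s,\ba}$. We consider two models.
\begin{itemize}
\item In the \emph{discounted} model, rewards are discounted by $\gamma\in[0,1)$, and we put $H=1/(1-\gamma)$.
\item In the \emph{finite-horizon} model there are $H$ steps, and $r$ and $P$ may depend on the step $h$. We then regard $(s,h)$ as the state and put $\gamma=1$. Values vanish after step $H$, and sums over time stop there. Transitions remain distributions on $\cS$, applied to the values of the next step.
\end{itemize}
Let $\cZ$ be the set of pairs $z=(\text{state},\text{joint action})$. Then $|\cZ|=S\prod_iA_i$ in the first model and $|\cZ|=HS\prod_iA_i$ in the second. The upper bound also allows state-dependent action sets, as in turn-based games.

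\paragraph{Policies, values and equilibria.}
A policy of a player maps states to distributions over its actions. It is thus stationary in the discounted model and Markov in the finite-horizon model. For a product policy $\pi=\pi_1\times\dots\times\pi_m$, let
$$V_i^\pi(s)=\E^\pi\Big[\sum_{t\ge0}\gamma^tr_i(s_t,\ba_t)\,\Big|\,s_0=s\Big]\in[0,H],\qquad V_i^{\star,\pi_{-i}}=\max_{\pi_i'}V_i^{\pi_i'\times\pi_{-i}}.$$
Against $\pi_{-i}$, player $i$ faces an MDP. Hence a single policy attains the maximum at all states, and history-dependent deviations gain nothing more. We call $\pi$ an $\varepsilon$-NE if
$$\gap(\pi):=\max_{i,s}\big\{V_i^{\star,\pi_{-i}}(s)-V_i^\pi(s)\big\}\le\varepsilon.$$
A normal-form game is the case of one state and one step.

\paragraph{Generative model and solver.}
A sample consists of choosing $z\in\cZ$, possibly adaptively, and observing the rewards and an independent draw from $P_z$. A \emph{solver} is any procedure that maps a fully specified game to an $\varepsilon_{\mathsf{opt}}$-NE of it. Equilibria exist, so $\varepsilon_{\mathsf{opt}}=0$ is allowed. We assume nothing about which equilibrium it selects. Its task is PPAD-hard in general \cite{dgp}, and we treat it as an oracle.

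\section{Sample-efficient learning of Nash equilibria}\label{sec:alg}

\subsection{Algorithm description}

\paragraph{Batches and parameters.}
Fix a batch size $n\ge8$, a failure probability $\delta$ and an integer $Q$; for games we take $Q=4m|\cZ|$. With a large universal constant $c_\tau$, set
\begin{equation}\label{eq:params}
L=\lceil\log_2n\rceil+2,\qquad \iota=\log\frac{|\cZ|nQ}{\delta},\qquad \tau=\frac{c_\tau L\,\iota\log(nS)}{n}.
\end{equation}
For each $z$, draw $L$ independent batches of $n$ samples. Let $\hP_{z,1},\dots,\hP_{z,L}$ be their empirical distributions, and put $\hP_{z,0}=0$.

\paragraph{The model.}
The algorithm keeps a vector $W_{z,\ell}\in\mathbb R^S$ for each $z$ and each \emph{level} $1\le\ell\le L$. All are initially zero. Let
$$\omega(w)=\min\{e^w,\,1+1/L\},\qquad \psi(w)=\int_0^w\omega(t)\,\mathrm dt .$$
The \emph{model} of $P_z$ is the positive measure
\begin{equation}\label{eq:model}
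q_z=\sum_{\ell=1}^L\frac{e^{W_{z,\ell}}}{nS}\circ\Omega_{z,\ell},\qquad\text{where}\quad \Omega_{z,\ell}(s)=\prod_{j=\ell+1}^{L}\omega\big(W_{z,j}(s)\big)\in(0,3).
\end{equation}
Informally, level $\ell$ imitates batch $\ell$ by reweighting batch $\ell-1$ with $\omega(W_{z,\ell})$ and adding the measure $e^{W_{z,\ell}}/(nS)$. Composing these operations, starting from zero, gives $q_z$.

\paragraph{Revisions.}
Level $\ell$ has the objective
\begin{equation}\label{eq:J}
J_{z,\ell}(W)=\hP_{z,\ell}W-\hP_{z,\ell-1}\psi(W)-\frac1{nS}\sum_{s}\big(e^{W(s)}-1\big).
\end{equation}
Suppose we are given a list of \emph{tests} $\phi:\cS\to[0,1]$. A \emph{move} consists of a pair $z$, a level $\ell$, a test $\phi$ in the list and a step $\lambda\in\{j/n:-n\le j\le n\}$. It performs the update
\begin{equation}\label{eq:move}
W_{z,\ell}\ \leftarrow\ W_{z,\ell}+\frac\lambda3\,\Omega_{z,\ell}\circ\phi .
\end{equation}
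The move is \emph{admissible} if it increases $J_{z,\ell}(W_{z,\ell})$ by at least $\tau$. Moves are ordered lexicographically by $z$, $\ell$, the position of $\phi$ in the list, and $\lambda$.

\paragraph{Main steps.}
After drawing the batches, the algorithm \alg\ repeats the following round.
\begin{enumerate}
\item \emph{Planning.} Normalize each $q_z$ to a distribution $\bar q_z$. Call the solver on the game with rewards $r$ and kernel $\bar q$, and obtain $\hpi$.
\item \emph{Forming tests.} In that game, compute the values $\hV_i^{\hpi}$ and $\hV_i^{\star,\hpi_{-i}}$ of all players. For each such vector $V\in\mathbb R^S$ (one per step in the finite-horizon model) and each $s$, list the tests $\ind\{V\ge V(s)\}$ and $\ind\{V\le V(s)\}$. There are at most $Q$ tests.
\item \emph{Revision.} If an admissible move exists, make the first one. Otherwise stop and output $\hpi$.
\end{enumerate}

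\subsection{Main results}\label{sec:results}

Theorems~\ref{thm:upper} and~\ref{thm:lower} hold in both models.

\begin{theorem}[Upper bound]\label{thm:upper}
Consider any general-sum Markov game, any $\varepsilon\in(0,H]$ and any $\delta\in(0,1)$. Suppose that
$$n\ge c_0H^3\iota^7/\varepsilon^2$$
for a large enough universal constant $c_0$. Then \alg\ uses $|\cZ|Ln$ samples and stops within $|\cZ|Ln+1$ rounds. With probability at least $1-\delta$, its output satisfies $\gap(\hpi)\le\varepsilon+\varepsilon_{\mathsf{opt}}$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
For every $m\ge2$ there is $c_m>0$ with the following property. Let $A_1,\dots,A_m\ge2$, $S\ge m+2$, $H\ge2$ and $0<\varepsilon\le c_mH$. Suppose an algorithm uses at most $N$ samples and, in every game of this size, outputs an $\varepsilon$-NE with probability at least $3/4$. Then
$$N\ge c_m|\cZ|H^3/\varepsilon^2 .$$
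This holds even if the rewards are known and the samples are chosen adaptively.
\end{theorem}

\begin{theorem}[Exact payoff queries]\label{thm:query}
For every $m\ge2$ there are $\alpha_m,c_m>0$ with the following property. Consider normal-form games with payoffs in $[0,1]$ and $A_1,\dots,A_m\ge2$ actions. Any randomized algorithm that finds an $\alpha_m$-NE with probability at least $3/4$ must query the payoffs at $c_m\prod_iA_i$ joint actions in the worst case.
\end{theorem}

\paragraph{Minimax optimality.}
Substituting the value of $|\cZ|$ in Theorems~\ref{thm:upper} and~\ref{thm:lower} gives \eqref{eq:rates}. Compared with \cite{li2022}, the price of requiring independent play in a finite-horizon general-sum game is the factor $\prod_iA_i/\sum_iA_i$, up to logarithms. Uniform, non-adaptive sampling is optimal for Nash equilibria.

\paragraph{Full range of accuracy, any number of players.}
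Theorem~\ref{thm:upper} has no burn-in cost. Apart from $|\cZ|$, the number of players enters only through $\log m$. For instance, a turn-based discounted game with $A$ actions per state takes $\widetilde O(SA/((1-\gamma)^3\varepsilon^2))$ samples.

\paragraph{Why the empirical game is not enough.}
Take $\gamma=1/2$ and a turn-based game with players $0,1,\dots,M$. Its states are a start, a hub, leaves $1,\dots,M$ and a sink. Rewards not mentioned below are zero.
\begin{itemize}
\item At the start, player $0$ either takes reward $1/4$ and moves to the sink, or enters the hub.
\item The hub leads to a uniformly random leaf.
\item At leaf $i$, player $i$ either exits to the sink with reward $\frac12+\frac1{8M}$, or returns to the hub with reward $\frac12$. A return also pays $1$ to player $0$.
\end{itemize}
Suppose the hub is sampled $n\le M/4$ times. In the empirical game, the owner of an unsampled leaf exits. The owner of a sampled leaf returns, since returning is worth at least $\frac12+\frac1{8n}$. Entering then appears to be worth $1/3$, so player $0$ enters. Its true worth is at most $n/(2M)\le1/8$.

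The unique NE of the empirical game therefore has gap at least $1/8$. Under uniform sampling, this method needs order $S$ samples per pair. If all leaves are given to a single player with zero rewards, the same policy is one of the empirical equilibria of a two-player game.

\section{Adaptive queries at the parametric rate}\label{sec:adaptive}

The statistical part of Theorem~\ref{thm:upper} does not involve games, so we state it separately.

\subsection{Setting: an analyst who sees the model}

Let $\{P_z\}_{z\in\cZ}$ be any finite family of distributions on a set of size $S$. Draw the batches and maintain the model as in \eqref{eq:params}--\eqref{eq:move}. In each round an \emph{analyst} sees the current model and submits a list of at most $Q$ tests. If an admissible move exists, the first one is made. Otherwise the round is declared \emph{certified}. The interaction ends after at most $Q$ certified rounds.

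The analyst may be randomized and may know the $P_z$. It learns about the samples only from the models and certifications.

\subsection{Accuracy of certified rounds}

\begin{theorem}\label{thm:adaptive}
At most $|\cZ|Ln$ rounds are not certified. With probability at least $1-\delta$, every $z\in\cZ$ and every test $\phi$ of every certified round satisfy
\begin{equation}\label{eq:hellinger}
\Big|\sqrt{q_z\phi}-\sqrt{P_z\phi}\Big|\le c_1\sqrt{\frac{L^3\,\iota\log(nS)}{n}},
\end{equation}
where $q$ is the model in that round and $c_1$ is a universal constant.
\end{theorem}

The proof is in Appendix~\ref{app:adaptive}. Two features deserve comment.
\begin{itemize}
\item Take $|\cZ|=1$, and answer each query $\phi$ by resubmitting it until it is certified and then returning $q\phi$. This answers $Q$ adaptive statistical queries to accuracy $\alpha$ from
$$\widetilde O\big(\log S\cdot\log(Q/\delta)/\alpha^2\big)$$
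samples. The best earlier bound we know that is polylogarithmic in both $S$ and $Q$ is $\widetilde O(\sqrt{\log S}\,\log Q/\alpha^3)$ \cite{bassily}. That bound is optimal for mechanisms that must also be accurate on their own sample \cite{lyu}. Our answers need not be accurate on the early batches.
\item The square roots in \eqref{eq:hellinger} give smaller errors for rarer events. This is what yields the optimal dependence on the horizon.
\end{itemize}

\section{Proof of Theorems~\ref{thm:upper}--\ref{thm:query}}\label{sec:proofs}

\subsection{The upper bound}

Steps 1 and 2 of \alg\ form an analyst who stops at the first certified round. Theorem~\ref{thm:adaptive} bounds the number of rounds. We work on its event and consider the last round. The right side of \eqref{eq:hellinger} is at most $\eta:=c_2\sqrt{\iota^5/n}$ for a universal constant $c_2\ge1$. Put $\theta=8\eta\log(1/\eta)$. If $c_0$ is large, then
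\begin{equation}\label{eq:theta}
\eta\le1/2,\qquad \theta\le\varepsilon/(8H^{3/2}).
\end{equation}

\paragraph{Step 1: a Bernstein bound for the final values.}
Let $V$ be one of the vectors $\hV_i^{\hpi}$ and $\hV_i^{\star,\hpi_{-i}}$. We show that for all $z$,
\begin{equation}\label{eq:bernstein}
\big|(\bar q_z-P_z)V\big|\le\theta\sqrt{\Var_{P_z}(V)}+\theta^2H.
\end{equation}
Drop the index $z$. Let $B$ be a set of the form $\{V\ge t\}$ or $\{V\le t\}$. Every nonempty set of this form is tested, including $\cS$. Since
$$\big|\sqrt{\bar q(B)}-\sqrt{q(B)}\big|=\sqrt{\bar q(B)}\,\big|1-\sqrt{q(\cS)}\big|\le\eta,$$
we get $|\sqrt{\bar q(B)}-\sqrt{P(B)}|\le2\eta$. Hence $|\bar q(B)-P(B)|\le4\eta\sqrt{P(B)}+4\eta^2$.

Let $v=PV$ and $\sigma^2=\Var_P(V)$. As $\bar q$ and $P$ are both probability distributions,
$$(\bar q-P)V=\int_0^H\Big[(\bar q-P)\{V\ge v+t\}-(\bar q-P)\{V\le v-t\}\Big]\,\mathrm dt .$$
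By Chebyshev's inequality, both sets satisfy $\sqrt{P(B)}\le\min\{1,\sigma/t\}$. The integral of this bound over $[0,H]$ is at most $\eta H+\sigma\log(1/\eta)$. Therefore $|(\bar q-P)V|\le8\eta\sigma\log(1/\eta)+16\eta^2H$, which implies \eqref{eq:bernstein}.

\paragraph{Step 2: summing the errors along a trajectory.}
A superscript $\mu$ denotes averaging the joint action under a policy $\mu$. Let $e(z)=\gamma|(\bar q_z-P_z)V|$. Fix an initial state, and put
$$D=\E^\mu\sum_t\gamma^te(s_t,\ba_t),$$
where the expectation is in the true game. We claim that
\begin{equation}\label{eq:D}
V\ge\gamma\bar q^\mu V\quad\Longrightarrow\quad D\le\varepsilon/4 .
\end{equation}
The hypothesis implies that $g:=V-\gamma P^\mu V+e^\mu$ is nonnegative. By telescoping, $\E^\mu\sum_t\gamma^tg(s_t)\le H+D$. At each state, Jensen's inequality gives
\begin{align*}
\gamma^2\,\E_{\ba\sim\mu}\Var_{P_{s,\ba}}(V)
&\le\big[\gamma P^\mu(V^2)-V^2\big]+\big[V^2-(\gamma P^\mu V)^2\big]\\
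&\le\big[\gamma P^\mu(V^2)-V^2\big]+2Hg .
\end{align*}
The discounted sum of the bracket telescopes to a nonpositive number. Thus
$$\E^\mu\sum_t\gamma^t\,\gamma^2\Var_{P_{s_t,\ba_t}}(V)\le2H(H+D).$$
Now use \eqref{eq:bernstein}, the Cauchy--Schwarz inequality, $\sum_t\gamma^t\le H$ and \eqref{eq:theta}:
$$D\le\theta H\sqrt{2(H+D)}+\theta^2H^2\le\frac\varepsilon8\Big(\frac32+\frac DH\Big)+\frac\varepsilon{64}.$$
Since $\varepsilon\le H$, this proves \eqref{eq:D}.

\paragraph{Step 3: bounding the gap.}
First take $V=\hV_i^{\star,\hpi_{-i}}$ and $\mu=\pi_i'\times\hpi_{-i}$ for any $\pi_i'$. The Bellman equation in the model gives $V\ge r_i^\mu+\gamma\bar q^\mu V$, so \eqref{eq:D} applies. Unrolling $V\ge r_i^\mu+\gamma P^\mu V-e^\mu$ gives $V_i^\mu\le V+\varepsilon/4$.

Next take $V=\hV_i^{\hpi}$ and $\mu=\hpi$. Then $V=r_i^\mu+\gamma\bar q^\mu V$, so \eqref{eq:D} applies again. Unrolling $V\le r_i^\mu+\gamma P^\mu V+e^\mu$ gives $V_i^{\hpi}\ge V-\varepsilon/4$.

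Finally, $\hV_i^{\star,\hpi_{-i}}-\hV_i^{\hpi}\le\varepsilon_{\mathsf{opt}}$. Hence $\gap(\hpi)\le\varepsilon_{\mathsf{opt}}+\varepsilon/2$, and Theorem~\ref{thm:upper} follows. \qed

\subsection{The lower bounds}

\paragraph{Step 1: a hard pair of normal-form games.}
For a normal-form game $G$, write $G(\ba)\in[0,1]^m$ for its payoff vector. The next lemma is proved in Appendix~\ref{app:hard}.

\begin{lemma}\label{lem:hard}
For every $m\ge2$ there are $\alpha,C>0$ such that the following holds for all $A_1,\dots,A_m\ge2$. There are a fixed map $\dec$ on mixed profiles, numbers $\rho_1,\rho_2>0$ with $\rho_1\rho_2\le C/\prod_iA_i$, and a random tuple $(G,G',t,\cR)$. Here $G$ and $G'$ are games, $t$ is a label, and $\cR$ is a set of joint actions that contains $\cD:=\{\ba:G(\ba)\ne G'(\ba)\}$. They satisfy:
\begin{itemize}
\item[(a)] every $\alpha$-NE $p$ of $G$ has $\dec(p)=t$;
\item[(b)] no guess based on $G'$ equals $t$ with probability more than $1/2$;
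\item[(c)] $\PP(\ba\in\cR\mid G)\le\rho_1$ for every $\ba$;
\item[(d)] $\PP(\ba\in\cD\mid G',\cR)\le\rho_2$ for every $\ba$.
\end{itemize}
\end{lemma}

\paragraph{Step 2: solving many noisy copies.}

\begin{lemma}\label{lem:info}
Let $G_1,\dots,G_K$ be independent copies of $G$. A learner makes at most $N$ queries $(j,\ba)$. Each returns an observation whose law depends only on $G_j(\ba)$, and any two such laws have KL divergence at most $\kappa$. The learner outputs profiles $p_1,\dots,p_K$. Suppose that, for an independent uniform index $J$, the profile $p_J$ is an $\alpha$-NE of $G_J$ with probability at least $0.74$. Then
$$N\ge\frac{K}{400\,\kappa\rho_1\rho_2}.$$
\end{lemma}

\begin{proof}
Complete $G_J$ to a tuple $(G_J,G_J',t,\cR)$ as in Lemma~\ref{lem:hard}. Let $\Lambda=1/(50\kappa\rho_2)$. Abort the learner just before its number of queries in $\{J\}\times\cR$ would exceed $\Lambda$. We compare this truncated run with the truncated \emph{primed} run, in which $G_J'$ replaces $G_J$.

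The primed run depends on the tuple only through $(G_J',\cR)$. By (d), its expected number of queries in $\{J\}\times\cD$ is at most $\rho_2\Lambda$. By the chain rule, the KL divergence of the primed run from the original one is at most $\kappa\rho_2\Lambda=1/50$ on average. By Pinsker's and Jensen's inequalities, their total variation distance is at most $0.1$ on average.

By (b), the primed run finishes with $\dec(p_J)=t$ with probability at most $1/2$. So the original run does so with probability at most $0.6$. By (a), it must be aborted with probability at least $0.14$. On the other hand, (c) and Markov's inequality bound this probability by $\rho_1N/(K\Lambda)$. The claim follows.
\end{proof}

For Theorem~\ref{thm:query}, repeat this proof with exact observations, $K=1$ and $\Lambda=1/(10\rho_2)$. The two runs coincide unless the primed run queries $\cD$, which has probability at most $0.1$. We obtain $N\ge0.014/(\rho_1\rho_2)$, as required. \qed

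\paragraph{Step 3: placing the copies in the transitions.}
Put $\beta=3600m^2\varepsilon/(\alpha H)$, which is at most $1$ if $c_m$ is small. The Markov game has $S-m-1$ \emph{active} states, one absorbing \emph{prize} state for each player, and an absorbing \emph{null} state. An active state carries a normal-form game with payoffs $u_1,\dots,u_m$. Under the joint action $\ba$, the process
\begin{itemize}
\item stays with probability $1-1/H$;
\item moves to prize $i$ with probability $(1+\beta u_i(\ba))/(3mH)$;
\item moves to the null state with the remaining probability, which is at least $1/(3H)$.
\end{itemize}
The $\chi^2$ divergence between any two such laws is at most $\beta^2/(3H)+\beta^2/(3H)$. We may therefore take $\kappa=\beta^2/H$.

\emph{Discounted model.} Give each active state an independent copy of $G$. Player $i$ earns $1$ per step in prize $i$ and nothing elsewhere. At an active state $s$,
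$$V_i^\pi(s)=\frac{\gamma H}{3m(1+\gamma)}\big(1+\beta u_i(\pi(s))\big),$$
and $\gamma/(1+\gamma)\ge1/3$. If $\gap(\pi)\le\varepsilon$, no player can gain more than $9m\varepsilon/(\beta H)\le\alpha$ in any copy. Lemma~\ref{lem:info} applies with $K=S-m-1$.

\emph{Finite-horizon model.} Let $H_0=\lfloor H/2\rfloor\ge H/3$. Use an independent copy for each active state and each step $h\le H_0$. After step $H_0$ all states are absorbing, and only then does prize $i$ pay $1$ per step to player $i$. A prize is worth at least $H/2$.

Whatever is played, the process is still in its initial active state at step $h\le H_0$ with probability $(1-1/H)^{h-1}\ge1/2$. Let $\Delta_i(s,h)$ be the largest gain of player $i$ from deviating in the copy at $(s,h)$. Then
$$\gap(\pi)\ge\frac{\beta}{12m}\sum_{h\le H_0}\Delta_i(s,h)\qquad\text{for all $i$ and all active $s$}.$$
If $\gap(\pi)\le\varepsilon$, the average of $\sum_i\Delta_i$ over the copies is at most $36m^2\varepsilon/(\beta H)=\alpha/100$. So $\pi$ is an $\alpha$-NE in at least $99\%$ of them. As $0.99\cdot\frac34\ge0.74$, Lemma~\ref{lem:info} applies with $K=(S-m-1)H_0$.

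In both models, samples taken elsewhere carry no information. We conclude that
$$N\ge\frac{KH\prod_iA_i}{400\,C\beta^2}.$$
Since $S-m-1\ge S/(m+2)$, this proves Theorem~\ref{thm:lower}. \qed

\section{Discussion}

With a generative model and a fixed number of players, the sample complexity of general-sum Nash equilibrium is now known up to logarithmic factors. The full joint action space must be paid for, while the multiplicity and instability of equilibria cost nothing further.

Several questions remain. The constant in Theorem~\ref{thm:lower} decreases with $m$, so we claim tightness only for a fixed number of players. We have not optimized the logarithms or the number of solver calls, and we do not know whether polylogarithmically many calls suffice. We also do not treat online exploration. Finally, Theorem~\ref{thm:adaptive} places no condition on the solver, so it may be useful in other planning problems where leave-one-out arguments are unavailable.

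\appendix

\section{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}

We condition on the analyst's randomness, so that the run is a function of the batches. We omit $z$ when it is fixed. Let $\bar w=2\log(nS)\ge4$, and let $k_\ell$ be the total number of moves made at $(z,\ell)$.

\subsection{Main steps of the proof}

The following three lemmas are proved in the next subsections.

\begin{lemma}\label{lem:bounded}
At all times $W_\ell\le\bar w$. Moreover, $k_\ell\le n$.
\end{lemma}

\begin{lemma}\label{lem:certify}
Every test $\phi$ of a certified round satisfies $\big|\sqrt{q\phi}-\sqrt{\hP_L\phi}\,\big|\le L\sqrt{24\tau}$.
\end{lemma}

\begin{lemma}\label{lem:tail}
For any fixed vector $W\le\bar w$, any $\ell\ge2$ and any $t\ge0$,
$$\PP\Big(J_\ell(W)>\frac{1+10L\bar w\,t}{n}\Big)\le e^{-t}.$$
\end{lemma}

Lemma~\ref{lem:bounded} gives the first claim of the theorem. In particular, there are at most $T:=|\cZ|Ln+Q$ rounds.

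\paragraph{Step 1: two batches influence the run only through a short record.}
Fix $z$ and $2\le\ell\le L$. Condition on all data except batches $\ell-1$ and $\ell$ of $z$. These two batches enter only the objectives of $z$ at levels $\ell-1$, $\ell$ and $\ell+1$. Call the moves at these levels of $z$ \emph{local}. The \emph{record} of a run lists, for each local move made, its round, its level, the position of its test and its step. The record has length
$$k=k_{\ell-1}+k_\ell+k_{\ell+1}\qquad(k_{L+1}:=0),$$
and each entry takes at most $R:=3TQ(2n+1)$ values.

Two realizations of the two batches that give the same record give the same run. To see this, suppose the runs agree before some round, so that the same tests are submitted. If the round is in the record, both runs make the recorded move. If not, neither makes a local move. Each then makes the first admissible nonlocal move, or certifies if there is none. Admissibility of nonlocal moves does not depend on the two batches, so the runs agree again.

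Consequently the final vector $W_\ell$ lies in a set $\mathcal F_k$ of at most $R^k$ vectors, and the sets $\mathcal F_0,\mathcal F_1,\dots$ do not depend on the two batches. By Lemma~\ref{lem:bounded}, all these vectors are bounded above by $\bar w$.

\paragraph{Step 2: the number of moves decays geometrically.}
For each $j\ge0$, apply Lemma~\ref{lem:tail} to every vector in $\mathcal F_j$ with $t=j\log(2R)+\log(4|\cZ|L/\delta)$. Note that $t=O((j+1)\iota)$. Take a union bound over $j$, $z$ and $\ell$. With probability at least $1-\delta/2$, the final vectors satisfy
$$J_\ell(W_\ell)\le c_3\,(k_{\ell-1}+k_\ell+k_{\ell+1}+1)\,\frac{L\,\iota\log(nS)}n$$
for all $z$ and all $\ell\ge2$. The constant $c_3$ is universal and does not depend on $c_\tau$.

On the other hand, $J_\ell(0)=0$ and each move gains at least $\tau$, so $J_\ell(W_\ell)\ge k_\ell\tau$. Choosing $c_\tau\ge8c_3$ gives
\begin{equation}\label{eq:decay}
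k_\ell\le\frac{k_{\ell-1}+k_\ell+k_{\ell+1}+1}{8},\qquad 2\le\ell\le L .
\end{equation}
Let $K_\ell=\max_{j\ge\ell}k_j$. By \eqref{eq:decay}, $K_\ell\le(3K_{\ell-1}+1)/8$. Since these are integers, $K_\ell\le K_{\ell-1}/2$. Hence $k_L\le n/2^{L-1}<1$. On this event no move is ever made at level $L$, for any $z$.

\paragraph{Step 3: the last batch is fresh.}
For each $z$, consider the auxiliary run in which moves at $(z,L)$ are forbidden. It is independent of batch $L$ of $z$. The proof of Lemma~\ref{lem:bounded} applies to it, so it submits at most $TQ$ tests. For a fixed test, the Chernoff bound gives
$$\PP\Big(\big|\sqrt{\hP_L\phi}-\sqrt{P\phi}\,\big|\ge t\Big)\le2e^{-nt^2}.$$
So with probability at least $1-\delta/2$, this deviation is $O(\sqrt{\iota/n})$ for every $z$ and every test of its auxiliary run. On the event of Step 2, each auxiliary run equals the real run. Adding the bound of Lemma~\ref{lem:certify} proves \eqref{eq:hellinger}. \qed

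\subsection{Proof of Lemma~\ref{lem:bounded}}

Let $w=\max_sW_\ell(s)$. The objective never decreases, and $\psi\ge-1$. Thus
$$0\le J_\ell(W_\ell)\le w+2-\frac{e^w}{nS}.$$
If $w\ge4$, then $w+2\le e^{w/2}$, and so $e^{w/2}\le nS$. In either case $w\le\bar w$. It follows that $k_\ell\tau\le\bar w+2\le2\bar w$. For $c_\tau\ge4$ we have $\tau\ge2\bar w/n$, and hence $k_\ell\le n$. \qed

\subsection{Proof of Lemma~\ref{lem:certify}}

Let $U_\ell=\Omega_\ell\circ\phi/3\in[0,1]^S$, so that $U_{\ell-1}=\omega(W_\ell)\circ U_\ell$. Put $x_0=0$ and
$$x_\ell=\hP_\ell U_\ell,\qquad b_\ell=\frac1{nS}\sum_se^{W_\ell(s)}U_\ell(s),\qquad y_\ell=x_{\ell-1}+b_\ell .$$

We have $\omega(w+t)\le\omega(w)e^t$ for $t\ge0$, and the reverse inequality for $t\le0$. Integrating gives $\psi(w+t)-\psi(w)\le\omega(w)(e^t-1)$ for all $t$. Also, $e^{\lambda u}-1\le(\lambda+\lambda^2)u$ when $|\lambda|\le1$ and $0\le u\le1$. Therefore
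\begin{equation}\label{eq:gain}
J_\ell(W_\ell+\lambda U_\ell)-J_\ell(W_\ell)\ge\lambda(x_\ell-y_\ell)-\lambda^2y_\ell .
\end{equation}

Write $x=x_\ell$ and $y=y_\ell$. We claim that $(\sqrt x-\sqrt y)^2\le8\tau$. We may assume $x+y>0$, and it suffices to bound $d:=(x-y)^2/(x+y)$. Let $\lambda^*=(x-y)/(2(x+y))$.
\begin{itemize}
\item If $|\lambda^*|\ge1/n$, round it toward zero to a multiple $\lambda$ of $1/n$. Then $|\lambda^*|/2\le|\lambda|\le|\lambda^*|$, and \eqref{eq:gain} is at least $|\lambda||x-y|/2\ge d/8$. No move is admissible, so $d\le8\tau$.
\item If $|\lambda^*|<1/n$, then $x\le1$ and $n\ge8$ imply $x+y\le3$. Hence $d=4(\lambda^*)^2(x+y)\le12/n^2\le8\tau$.
\end{itemize}

Now let $h_\ell=x_\ell+\sum_{j>\ell}b_j$. Then $h_L=\hP_L\phi/3$, and $h_0=q\phi/3$ by \eqref{eq:model}. The numbers $h_\ell$ and $h_{\ell-1}$ arise from $x_\ell$ and $y_\ell$ by adding the same nonnegative amount. Thus
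$$|\sqrt{h_\ell}-\sqrt{h_{\ell-1}}|\le|\sqrt{x_\ell}-\sqrt{y_\ell}|\le\sqrt{8\tau}.$$
Summing over $\ell$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:tail}}

Let $c=1/(10L\bar w)$ and $f(w)=e^{cw}+e^{-c\psi(w)}$. We first show that $f(w)\le2$ for all $w\le\bar w$.

For $w\le0$ we have $w+c(1-e^w)\le(1-c)w\le cw$. Hence $f'(w)=c\big(e^{cw}-e^{w+c(1-e^w)}\big)\ge0$, and $f(w)\le f(0)=2$.

For $0\le w\le\bar w$ we have $w\le\psi(w)\le2w$ and
$$\psi(w)-w=\int_0^w\min\{e^t-1,1/L\}\,\mathrm dt\ge\int_0^w\frac{t}{L\bar w}\,\mathrm dt=5cw^2 .$$
Using $e^t\le1+t+t^2$ for $|t|\le1$, we get $f(w)\le2-c(\psi(w)-w)+5c^2w^2\le2$.

The last term of \eqref{eq:J} is at most $1/n$, and the two batches are independent. By the inequality of arithmetic and geometric means,
$$\E\exp\big(c\,(nJ_\ell(W)-1)\big)\le\big(Pe^{cW}\cdot Pe^{-c\psi(W)}\big)^n\le\big(Pf(W)/2\big)^{2n}\le1 .$$
Markov's inequality completes the proof. \qed

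\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}

Notation in this appendix is local, and all constants depend only on $m$. Distances between words are Hamming distances.

Call a player \emph{large} if it has at least $A_0$ actions, for a large constant $A_0$. Suppose first that at most one player is large. Let player $m$ have the most actions, and let $t$ be a uniformly random action of this player. In $G$, player $m$ is paid $\ind\{a_m=t\}$. All other payoffs of $G$, and all payoffs of $G'$, are zero. Let $\cR$ contain all joint actions, and let $\dec$ return a most likely action of player $m$. The lemma holds with $\alpha=1/3$, $\rho_1=1$ and $\rho_2=1/A_m$.

Otherwise, give the small players zero payoff and no influence. This loses a factor of at most $A_0^m$. We may thus assume that all $m\ge2$ players are large and that $A_m$ is largest. It suffices to use at most $A_i$ actions for player $i$, because actions can be duplicated.

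\subsection{Paths of joint actions}

Let $K_0$ be a constant, fixed in Section~\ref{app:control}. Put
$$\sigma_j=\Big\lfloor\frac{A_j}{200m^3K_0}\Big\rfloor\ge2\quad(j<m),\qquad\sigma=\max_{j<m}\sigma_j,\qquad T=\Big\lfloor\frac{A_m}{2K_0}\Big\rfloor\ge64m^3\sigma .$$
Player $j$ has two disjoint sets of \emph{symbols}, $U_j$ and $\Xi_j$. For $j<m$, take $U_j=\{1,\dots,\sigma_j\}$ and $|\Xi_j|=8m\sigma_j$. Take $U_m=\mathbb Z/\sigma\mathbb Z$ and $|\Xi_m|=T$. Then player $j$ has at most $A_j/K_0$ symbols. A \emph{word} is a choice of one symbol for each player. Its \emph{address} consists of its first $m-1$ symbols.

The \emph{vertices} are the $\nu:=\prod_{j<m}\sigma_j$ elements of $U_1\times\dots\times U_{m-1}$. One of them, denoted $o$, is the \emph{source}. The word of a vertex $v$ is
$$[v]=\Big(v_1,\dots,v_{m-1},\ \textstyle\sum_jv_j\bmod\sigma\Big).$$
Distinct vertex words are at distance at least $2$.

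An \emph{edge} consists of a tail $u$, a head $v\ne o$ (possibly $v=u$), and a \emph{route} $\xi\in\Xi_1\times\dots\times\Xi_m$. It defines words $w^0=[u],w^1,\dots,w^{2m}=[v]$ as follows. First overwrite the coordinates $m,1,\dots,m-1$, in this order, by those of $\xi$. Then overwrite the coordinates $1,\dots,m$ by those of $[v]$. All \emph{interior} words $w^1,\dots,w^{2m-1}$ end in $\xi_m$.

An \emph{instance} is a set of edges with distinct tails and distinct heads, such that for each $0<\ell<2m$ the words $w^\ell$ of distinct edges are at distance at least $2$. Let $\cL_\ell$ be the set of these words. Let $\cL_0$ contain all vertex words, and put $\cL_{2m}=\cL_0\setminus\{[o]\}$. We call these sets \emph{layers}. A vertex is \emph{loose} if it is not a tail, or if it is neither a head nor the source.

Words in $\cL_\ell$ and $\cL_{\ell+1}$ always differ in the coordinate overwritten at that step, since they use disjoint symbols there. Within a layer, distances are at least $2$. This gives the following property.
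\begin{itemize}
\item[(P)] Each word of $\cL_\ell\cup\cL_{\ell+1}$ has at most one neighbor at distance $1$ in this union. A word with none is the word of a loose vertex.
\end{itemize}

\begin{lemma}\label{lem:route}
In an instance, suppose that $u$ is not a tail and that $v\ne o$ is not a head. Call a route \emph{allowed} if adding the edge $(u,v,\xi)$ gives an instance. At least $3/4$ of the choices of $(\xi_1,\dots,\xi_{m-1})$ extend to an allowed route. Each choice that extends does so for at least $3T/4$ values of $\xi_m$.
\end{lemma}

\begin{proof}
In an interior layer, the new address takes the coordinates in some set $J$ from $\xi$, and the others from one endpoint. At most $\prod_{j\in J}\sigma_j$ existing edges agree with it outside $J$, and none does if $J$ is empty. For uniform $\xi$, each of them agrees on $J$ with probability $\prod_{j\in J}(8m\sigma_j)^{-1}$. Summing over the layers, some address is repeated with probability at most $2m/(8m)=1/4$. Routes that repeat an address are not allowed.

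Suppose no address is repeated. Then $\xi_m$ need only avoid the last symbols of those existing words whose address is at distance $1$ from the new address in the same layer. Addresses within a layer are distinct. So at most $2m\cdot m\cdot8m\sigma\le T/4$ values are excluded.
\end{proof}

\subsection{A game with two feedback variables}

Fix an instance. Let $B=2m+20$ and $\eta=1/(20(m+1))$, and write $\langle t\rangle=\min\{1,\max\{0,t\}\}$. For a \emph{position} $(x,y)\in[-B,B]^2$, let $\bar x$ be the projection of $x$ onto $[0,2m]$, and put $c_\ell=\langle2-2|\bar x-\ell|\rangle$. At most two of $c_0,\dots,c_{2m}$ are nonzero. They are consecutive, and the larger equals $1$. For a word $\ba$, define
\begin{align*}
\Phi(\ba)&=\big(1-\langle y-1\rangle\big)\sum_{\ell=0}^{2m}c_\ell\,\ind\{\ba\in\cL_\ell\}+\langle y-1\rangle\,\ind\{\ba\in\cL_{2m}\}\ \in[0,1],\\
\chi(\ba)&=\begin{cases}y,&\ba=[o],\\ \min\{y,\ 10-y,\ x+10,\ 2m+10-x\},&\ba\ne[o],\end{cases}\\
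f_i(\ba)&=\Phi(\ba)+2\langle-x-12\rangle\,\ind\{a_i=[o]_i\},\\
F(\ba)&=\big(F_1(\ba),F_2(\ba)\big)=\big(\Phi(\ba)-|\chi(\ba)|-1+\eta,\ -\chi(\ba)\big).
\end{align*}
These functions are bounded and Lipschitz in the position, with constants that depend only on $m$. We call the second term of $f_i$ the \emph{bonus}.

The idea is that $\chi$ vanishes on the boundary of a rectangle, which serves as a clock. Along its bottom side, the common payoff $\Phi$ leads the players through the words of one edge. The other three sides return the clock while the players rest at a vertex. The source enters from the left along the axis.

Let $p$ be a product distribution on words. We call $(p,x,y)$ a \emph{$\zeta$-rest point} if $p$ is a $\zeta$-NE for the payoffs $f_i$ at this position, and
\begin{equation}\label{eq:rest}
\begin{aligned}
\E_pF_1>\zeta&\ \Rightarrow\ x=B,&\qquad \E_pF_1<-\zeta&\ \Rightarrow\ x=-B,\\
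\E_pF_2>\zeta&\ \Rightarrow\ y=B,&\qquad \E_pF_2<-\zeta&\ \Rightarrow\ y=-B .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:rest}
If $\zeta\le\eta$ is a small enough constant, every $\zeta$-rest point has $p([v])\ge0.9$ for some loose vertex $v$.
\end{lemma}

\begin{proof}
\emph{Step 1: the players cannot wait at the source.} We show that
\begin{equation}\label{eq:source}
x\le0\ \text{ and }\ p([o])\ge1-2m\zeta\quad\text{cannot both hold.}
\end{equation}
If they did, then $\E F_2=-y+O(\zeta)$. The second line of \eqref{eq:rest} then forces $|\E F_2|\le\zeta$, so $y=O(\zeta)$. Hence $\Phi([o])=1$ and $\E F_1\ge\eta-O(\zeta)>\zeta$. This forces $x=B$, a contradiction.

If $x\le-13$, the symbol $[o]_i$ beats every other symbol by at least $1$, so $p([o])\ge1-m\zeta$. By \eqref{eq:source} we must have $x>-13$. Thus $\E F_1\ge-\zeta$, which gives
\begin{equation}\label{eq:valid}
\E\Phi\ge1-2\eta,\qquad\E|\chi|\le2\eta .
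\end{equation}

\emph{Step 2: $p$ concentrates on at most two words.} If $0<x<2m$ and $1<y<2$, then $\chi\equiv y$, contrary to \eqref{eq:valid}. At all other positions, the support of $\Phi$ lies in two consecutive layers. By (P), it splits into \emph{clusters}, each a single word or a pair of neighbors, at mutual distance at least $2$.

Draw $\ba$ and $\ba'$ independently from $p$, and pass from one to the other one coordinate at a time. Each of the $m+1$ words on the way has law $p$. With probability at least $1-2(m+1)\eta=0.9$, all of them lie in the support of $\Phi$, and hence in one cluster. So $\sum_Cp(C)^2\ge0.9$, and some cluster $C$ has $p(C)\ge0.9$.

If $C$ is a pair, then $0<x<2m$ and $y\le1$, where $\chi\equiv y$. So in every case $\chi$ takes a single value $\chi_0$ on $C$. By \eqref{eq:valid}, $|\chi_0|<1$. If $x<-12$, this forces $C=\{[o]\}$.

\emph{Step 3: the concentration is sharp.} The cluster is a product set $C_1\times\dots\times C_m$. A symbol outside $C_i$ earns no bonus, and it gives $\Phi=0$ whenever the other players stay in their sets $C_j$. Its expected payoff is therefore at most $0.1$. The average payoff of player $i$ is at least $0.9$. Hence $p_i(C_i)\ge1-2\zeta$, and $p(C)\ge1-2m\zeta$. By \eqref{eq:source} we now have $x\ge-12$, so the bonus vanishes.

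\emph{Step 4: the cluster is a loose vertex.} Since $|\chi_0|<1$, we have $|y|<B$. By \eqref{eq:rest}, $|\E\chi|\le\zeta$, and therefore $\E|\chi|=O(\zeta)$. Also $x<B$: at $x=B$ the support of $\Phi$ is $\cL_{2m}$, on which $\chi\le-10$. So $\E F_1\le\zeta$, which gives
$$\E\Phi\le1-\eta+O(\zeta).$$
Suppose some $w\in C$ had $\Phi(w)=1$. Let $i$ be the coordinate in which the words of $C$ differ, or any coordinate if $|C|=1$. Player $i$ would earn at least $1-2m\zeta$ by playing $w_i$, a gain larger than $\zeta$. Hence $\Phi<1$ on $C$.

If $y>1$, then $[o]\notin C$, because $|\chi_0|<1$. At the positions not excluded in Step 2, every other word of the support then has $\Phi=1$. So $y\le1$. In that case $C$ has no word in a layer with coefficient $1$. It is therefore a single word of the other active layer, with no neighbor in the first. By (P), it is the word of a loose vertex.
\end{proof}

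\subsection{Letting the players supply the feedback}\label{app:control}

We now display the position as a second argument. Let $\Pi$ be the projection onto $[-B,B]^2$, and define
$$g(\ba,w)=\Pi w+F(\ba;\Pi w)\ \in[-3B,3B]^2 .$$
For a small constant $\kappa$, let $\mathcal G$ be a finite $\kappa$-net of $[-3B,3B]^2$, and put $K_0=|\mathcal G|^2$. Besides their symbols, player $1$ chooses $b,w'\in\mathcal G$ and player $2$ chooses $w\in\mathcal G$. Player $i$ then has at most $A_i$ actions. The payoffs are
\begin{align*}
u_1&=f_1(\ba;\Pi w)-\kappa\|b-g(\ba,w)\|^2-\|w'-w\|^2,\\
u_2&=f_2(\ba;\Pi w')-\|w-b\|^2,\\
u_i&=f_i(\ba;\Pi w)\qquad(i\ge3).
\end{align*}

Consider a $\kappa^3$-NE. Let $p$ be the product distribution of the symbols, and let $\bar w=\E b$. Three deviations are available, each of which changes only one quadratic term of the deviator's payoff. Player $2$ can replace $w$ by the net point nearest to $\bar w$. Player $1$ can replace $w'$ by the net point nearest to $\E w$. Player $1$ can also replace $b$ by the net point nearest to $\E[g(\ba,w)\mid a_1]$. Since the players randomize independently, the bias--variance decomposition gives
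$$\E\|w-\bar w\|^2\le2\kappa^2,\qquad\E\|w'-\E w\|^2\le2\kappa^2,\qquad\E\big\|b-\E[g(\ba,w)\mid a_1]\big\|^2\le2\kappa^2 .$$
By Lipschitz continuity, $\bar w=\E_pg(\ba,\bar w)+O(\kappa)$. Equivalently,
$$\E_pF(\ba;\Pi\bar w)=\bar w-\Pi\bar w+O(\kappa).$$
This implies \eqref{eq:rest} at the position $\Pi\bar w$, with tolerance $O(\kappa)$.

Moreover, if a player changes only its symbol, its gain in $u_i$ differs by $O(\kappa)$ from its gain in $f_i(\cdot\,;\Pi\bar w)$. So $(p,\Pi\bar w)$ is an $O(\kappa)$-rest point. Fix $\kappa$ small enough for Lemma~\ref{lem:rest} to apply. This choice does not depend on the number of symbols.

Finally, rescale the payoffs into $[0,1]$ by a fixed affine map. We obtain a game $G(I)$ for each instance $I$, and a constant $\alpha>0$. In every $\alpha$-NE of $G(I)$, the word of some loose vertex has probability at least $0.9$. Let $\dec$ return the vertex whose word has probability above $1/2$, if there is one. A payoff entry of $G(I)$ depends on $I$ only through the layers that contain the word being played.

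\subsection{The random pair}

Draw $I'$ uniformly among all instances with $\nu-2$ edges; these exist by Lemma~\ref{lem:route}. Exactly two vertices are not tails. Call them $t$ and $u$, in random order. Exactly one vertex $v\ne o$ is not a head. Add an edge $e$ from $u$ to $v$ with a uniformly random allowed route, and call the result $I$.

Put $G=G(I)$ and $G'=G(I')$. Let $\cR$ consist of the joint actions whose word has the same address as an interior word of $e$. The two games differ only where the word is an interior word of $e$, so $\cD\subseteq\cR$. We check the four properties.
\begin{itemize}
\item[(a)] The only loose vertex of $I$ is $t$.
\item[(b)] Given $I'$, the vertex $t$ is uniform on two values.
\item[(c)] Fix $I$. For each of its edges, the probability of producing $I$ by adding that edge is inversely proportional to the number of allowed routes at that step. By Lemma~\ref{lem:route}, these numbers differ by a factor of at most $2$. So, given $I$, each edge equals $e$ with probability at most $2/(\nu-1)$. An address occurs at most once in each layer. We may take $\rho_1=4m/(\nu-1)$.
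\item[(d)] Condition on $I'$, $u$ and $\xi_1,\dots,\xi_{m-1}$, which determine $G'$ and $\cR$. Then $\xi_m$ is uniform on at least $3T/4$ values. The word of every joint action in $\cD$ ends in $\xi_m$. We may take $\rho_2=2/T$.
\end{itemize}
Since $(\nu-1)T$ is at least a constant multiple of $\prod_iA_i$, the lemma follows. \qed

\end{document}
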